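\documentclass[sigconf,nonacm]{acmart}
\usepackage[inline]{enumitem}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Identified by Averaging?]{Identified by Averaging? A Short Proof of Feature-Overlap Identifiability for Two-Tower Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

Ranking systems that learn from clicks have to separate the appeal of a document from the effect of its position. Additive two-tower models give each of these its own term: one tower scores query-document features, the other scores the rank, and the sum is the click logit. Since new rankings use the first score alone, it matters whether clicks determine how the sum splits.

Two sufficient conditions are known: \emph{document swaps} and \emph{feature overlap}. Chen et al.~\cite[Theorem 1]{Chen2024} join two positions when the same feature vector is logged at both, and show that a multiplicative click model is identifiable exactly when this graph is connected. However, a deterministic ranker may never log such a repeat. The main theorem of Hager et al.~\cite[Appendix A]{Hager2025Abstract}, also stated as \cite[Theorem 4.1]{Hager2025Full}, therefore joins two positions as soon as their feature supports meet. It asserts that a connected graph and a continuous relevance tower give approximate identifiability up to an additive constant. Their proof compares two models, adds a Lipschitz assumption, and carries an approximation error through the graph.

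Nie et al.~\cite[Proposition 2 and Appendix A.2.3]{Nie2026} meet a related problem in panel data. They use the fact that a continuous function that is almost surely constant is constant on the whole support, and then match the constants where supports meet. Applied to the difference of two relevance towers, this is the simplest earlier argument we know of for the theorem.

In this note, we work with a single model and read its parameters off the click rates. The only analytic fact we need is that averages of a continuous function over shrinking balls tend to its value at the center. The proof takes a few lines, uses no lemma and no Lipschitz constant, and gives exact identifiability.

Both of its ingredients have a history. Recovering an effect from limits of local averages is the regression discontinuity argument of Hahn et al.~\cite{Hahn2001}, which Narayanan and Kalyanam~\cite{Narayanan2015} apply to the positions of search ads. Passing identification from one parameter to the next underlies the graph criterion of \cite{Chen2024} and the relative identification of Fosgerau and Kristensen~\cite{Fosgerau2020}. Our contribution is to observe that these two ideas are all the theorem requires.

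\section{Identifiability from Click Rates}
\label{sec:identifiability}

A logged impression consists of a feature vector $X \in \reals^m$, a position $K$, and a click $C \in \{0,1\}$. Let $V \subseteq \{1,2,\dots\}$, with $1 \in V$, be the finite or infinite set of positions that occur with positive probability. The additive two-tower model states that
\begin{equation}
  \label{eq:model}
  P(C=1 \mid X, K) = \sigma\bigl(\theta_K + r(X)\bigr),
\end{equation}
where $\sigma$ is the sigmoid, $\theta_k \in \reals$ is the bias logit of position $k$, and $r \colon \reals^m \to \reals$ is the relevance tower. The distribution of $(X,K)$ is set by the logging policy and is arbitrary. We write $S_k$ for the support of $P(x \mid k)$, that is,
\begin{equation}
  \label{eq:support}
  \begin{split}
  x \in S_k \iff{} & P\bigl(K=k,\ \|X-x\|<\varepsilon\bigr) > 0 \\
  & \text{for all } \varepsilon>0,
  \end{split}
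\end{equation}
and we let $S = \bigcup_{k \in V} S_k$.

A quantity is \emph{identified} if it is determined by the distribution of $(X,K,C)$, so that all models with continuous relevance towers that induce this distribution agree on its value. Replacing $(\theta, r)$ by $(\theta + \Delta, r - \Delta)$ for a constant $\Delta$ leaves Eq.~\ref{eq:model} unchanged. We call the model \emph{identifiable up to an additive constant} if, once this shift is fixed by setting $\theta_1 = 0$, every $\theta_k$ and every value $r(x)$ with $x \in S$ is identified.\footnote{Continuity then fixes $r$ on the closure of $S$. Clicks do not determine it anywhere else (Appendix~\ref{appendix:limits}).}

\subsection{Identification through local averages}

\begin{theorem}[Exact identifiability from overlapping supports]
\label{theorem:main}
Let $G$ be the graph on $V$ in which $k$ and $k'$ are adjacent whenever $S_k \cap S_{k'} \neq \emptyset$. If $G$ is connected, then the model in Eq.~\ref{eq:model} with a continuous relevance tower is identifiable up to an additive constant.
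\end{theorem}

\begin{proof}
Let $x \in S_k$. The click rate
\[
  c_k(x,\varepsilon) = P\bigl(C=1 \mid K=k,\ \|X-x\|<\varepsilon\bigr)
\]
is well defined by Eq.~\ref{eq:support}. By Eq.~\ref{eq:model}, it is an average of $\sigma(\theta_k + r(y))$ over points $y$ within distance $\varepsilon$ of $x$. Continuity therefore gives
\begin{equation}
  \label{eq:key}
  \theta_k + r(x) = \sigma^{-1}\Bigl(\,\lim_{\varepsilon \to 0} c_k(x,\varepsilon)\Bigr).
\end{equation}
The right-hand side is identified, so if either term on the left is identified, then so is the other. A point $x \in S_k \cap S_{k'}$ thus passes identification from $\theta_k$ to $r(x)$ and on to $\theta_{k'}$. Since $\theta_1 = 0$ and $G$ is connected, every $\theta_k$ is identified, and hence so is $r(x)$ for every $x \in S$.
\end{proof}

\noindent
The proof also says what the parameters are. Write $\ell_k(x)$ for the right-hand side of Eq.~\ref{eq:key}. For any path $1 = k_0, \dots, k_n = k$ in $G$ and any points $x_i \in S_{k_{i-1}} \cap S_{k_i}$,
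\begin{equation}
  \label{eq:formula}
  \theta_k = \sum_{i=1}^{n} \bigl[\ell_{k_i}(x_i) - \ell_{k_{i-1}}(x_i)\bigr],
\end{equation}
and $r(x) = \ell_k(x) - \theta_k$ on $S_k$. The points $x_i$ may have probability zero, and the feature distributions need not have densities. Thus, \textit{one shared support point per edge of a spanning tree determines all position biases exactly.}

\subsection{Approximation through nearby features}

Exact identifiability implies the approximate identifiability claimed in \cite{Hager2025Abstract}, with error zero. The proof given there also contains a quantitative bound for Lipschitz towers. We do not need this bound, but it remains informative when supports fail to meet, and it follows from the same equation.

\begin{lemma}[Error caused by gaps between supports]
\label{lemma:gaps}
Let $(\theta,r)$ and $(\theta',r')$ induce the same distribution of $(X,K,C)$, let $r$ and $r'$ be $L$-Lipschitz, and put $\Delta_k = \theta'_k - \theta_k$. For all positions $k,k'$ and all $x \in S_k$, $y \in S_{k'}$,
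\begin{equation}
  \label{eq:gap}
  |\Delta_k - \Delta_{k'}| \le 2L\,\|x-y\|.
\end{equation}
Consequently, for any sequence of positions $k_0,\dots,k_n$,
\begin{equation}
  \label{eq:path}
  |\Delta_{k_n} - \Delta_{k_0}| \le 2L \sum_{i=1}^{n} \dist(S_{k_{i-1}}, S_{k_i}).
\end{equation}
\end{lemma}

\begin{proof}
Eq.~\ref{eq:key} holds whether or not $G$ is connected. It places both $\theta_k - \theta_{k'}$ and $\theta'_k - \theta'_{k'}$ within $L\|x-y\|$ of the same number, $\ell_k(x) - \ell_{k'}(y)$. This gives Eq.~\ref{eq:gap}. Taking the infimum over $x$ and $y$ and summing over consecutive positions gives Eq.~\ref{eq:path}.
\end{proof}

\noindent
Along a path in $G$, every term of the sum vanishes. In short, \textit{approximation error can arise only between different components of the overlap graph.}

\section{Comparison with Earlier Proofs}

All three arguments end by using the connectivity of $G$. They differ in the work needed to cross one edge.

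Hager et al.~\cite{Hager2025Abstract} introduce a second model and an offset for each rank. They choose nearby feature vectors at two ranks, assume a common Lipschitz constant that the theorem does not provide, and derive Eq.~\ref{eq:gap}. They then propagate the errors along paths and let them shrink. Our proof of Theorem~\ref{theorem:main} has no offsets, no pairs of nearby points, and no errors to propagate. It also covers continuous towers that are not Lipschitz.

The support argument used by Nie et al.~\cite{Nie2026} also gives exact identifiability without a Lipschitz constant. Transferred to click models, it runs as follows:
\begin{enumerate*}[label=(\roman*)]
\item take a second model with the same distribution, whose click probabilities agree almost surely with those of the first by uniqueness of conditional probabilities;
\item invert $\sigma$ and separate the variables, so that $r - r'$ equals an offset $\Delta_k$ almost surely at rank $k$;
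\item apply the lemma on continuous functions to extend this equality to every point of $S_k$; and
\item compare the offsets at a shared point.
\end{enumerate*}
Step (iii) cannot be skipped, as the overlap may have probability zero. Eq.~\ref{eq:key} does the work of steps (i)--(iii) at once and for one model. It conditions only on events of positive probability, so there are no exceptional null sets to remove afterwards. The support argument is already short, and the saving over it is correspondingly modest. However, it establishes only uniqueness, whereas the direct proof also returns the parameters in Eq.~\ref{eq:formula}.

\section{Conclusion}

We derived the feature-overlap theorem for additive two-tower models from one identity: at each point of a position's feature support, local click rates reveal the sum of bias and relevance. This shows that
\begin{enumerate*}[label=(\roman*)]
\item a connected overlap graph gives exact identification,
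\item continuity is the only regularity required, and
\item position biases are sums of differences of local click logits.
\end{enumerate*}
Like the original theorem, these statements concern the distribution of clicks under a correctly specified model. They do not say how large a log must be to estimate the local click rates well.

\appendix

\section{Limits of identification from overlap}
\label{appendix:limits}

Three standard constructions show that our formulation of Theorem~\ref{theorem:main} gives nothing away. None of them is used in its proof.

First, continuity must be required of every candidate tower, as it is in the proof in \cite{Hager2025Abstract}, and not only of the true one. Let $V=\{1,2\}$, with $X$ uniform on $[0,1]$ at position 1 and uniform on $[-1,0]$ at position 2. The supports meet at $0$, so $G$ is connected. Lowering $r$ by one on the negative half-line and raising $\theta_2$ by one preserves the distribution of $(X,K,C)$ but changes $\theta_2 - \theta_1$.

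Second, relevance is not identified at any point outside the closure of $S$. The continuous tower $r(x) + \dist(x,S)$ differs from $r$ at every such point and induces the same distribution.

Third, for finitely many positions, connectivity is necessary. Suppose that $V$ splits into two nonempty sets with no edge between them, and let $A$ and $B$ be the unions of their supports. These sets are nonempty, closed, and disjoint, so
\[
  g(x) = \frac{\dist(x,B)}{\dist(x,A) + \dist(x,B)}
\]
is continuous, equals one on $A$, and vanishes on $B$. Replace $r$ by $r - g$ and raise the bias logits in the first set by one. The distribution of $(X,K,C)$ is unchanged, although the two models do not differ by a global shift.

\end{document}
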